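\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\KL}{KL}

\title[Minimax Regret with Unknown Concave Utilities]{Minimax Regret for Online Revenue Maximization with Unknown Concave Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A seller posts prices for $m$ products to $T$ consumers, drawn independently from $n$ types with unknown separable concave utilities, and sees each consumer's type and purchase afterwards. Shen gave a regret bound of $O(\sqrt{T\log T})$ for a fixed market, under conditions on the second and third derivatives of the utilities. We ask i) what the optimal regret is when both conditions are dropped and $n$ may grow with $T$, and ii) how much curvature helps. For $2\le n\le T/\log^4T$, the answer to the first question is
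$m\big(\sqrt T+(nT/\log(e+n^2/T))^{1/3}\big)$ up to universal constants. For strongly concave utilities and fixed $m$, the optimal regret is $\sqrt T+\min\{n,T\}^{2/3}$ up to logarithmic factors.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A seller offers $m$ divisible products, each with a known unit cost, to $T$ consumers who come one at a time. The consumers are drawn independently from $n$ types, and each type has a separable concave utility. The seller knows neither the utilities nor the type frequencies $w_i$. It posts prices first, and then observes the type and the bundle bought. The main theorem of Shen \cite{Shen} for this model is a regret bound of $O(\sqrt{T\log T})$. It assumes that the utilities satisfy $v''<-\epsilon$ and $v'''\le2$, the latter in order to make revenue concave. It also treats the market as fixed, since the proof counts trials with success probability $\prod_iw_i\le n^{-n}$. The lower bounds in \cite{Shen} have order $\sqrt{\log T}$ and concern particular algorithms, and the gap is left open there.

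Related contributions include Kleinberg and Leighton \cite{KL}, whose reduction of pricing to bandits gives regret about $T^{2/3}$ for any demand curve; Agarwal et al.\ \cite{AFHKR}, whose method gives $\widetilde O(\sqrt T)$ when revenue is concave; and \cite{RUW,JMT}, which maximize profit given exact demand queries. For one indivisible product and $n$ types that are \emph{not} revealed, the optimal regret is $\min\{\sqrt{nT},T^{2/3}\}$ up to logarithms \cite{CCP,BCMG,LNOPZ}. The closest feedback model to ours is that of Lykouris et al.\ \cite[Section 5]{LNOPZ}, who reveal a type identifier after each sale and obtain $\widetilde O(n\sqrt{dT})$ for linear valuations with $d$-dimensional contexts. Bollini et al.\ \cite{BBCCM} study unknown types in Stackelberg games with finitely many actions. In these last two works a type has finitely many parameters, whereas here it is an arbitrary demand curve.

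Let $\RR(m,n,T)$ be the minimax regret over all separable concave utilities and all type distributions. We prove that
\begin{equation}\label{eq:main1}
\RR(m,n,T)\asymp m\bigg(\sqrt T+\min\Big\{\Big(\frac{nT}{\log(e+n^2/T)}\Big)^{1/3},\,T^{2/3}\Big\}\bigg)
\end{equation}
with universal constants, for every $n\ge2$ outside the window $T/\log^4T<n<T\log T$. Inside the window our bounds differ by a factor $O(\log^{1/3}T)$. For the minimax regret $\RR_\sigma$ over $\sigma$-strongly concave utilities, and $2\le n\le T$, we prove
\begin{equation}\label{eq:main2}
m\sqrt T+\frac{n^{2/3}}{\log^{4/3}n}\;\lesssim_\sigma\;\RR_\sigma(m,n,T)\;\lesssim_\sigma\;m\big(\sqrt T+n^{2/3}\log^4T\big).
\end{equation}

Sections 2 and 3 reduce the problem to monotone demand curves and collect the tools. Section 4 learns a single list of prices. Earlier purchases of a type bound its demand from above, so only a small remainder has to be estimated. The logarithm in \eqref{eq:main1} is gained from pairs of purchases by one type at nearby prices, weighted by inverse distance. That weighting is Birg\'e's idea for interval-censored data \cite{Birge}. We combine it with median elimination \cite{EMM}, which we show works with estimates that are accurate only on average. Section 5 refines the list dynamically, in the manner of \cite{KKS}. Section 6 proves the lower bounds. They start from a flat revenue curve, as in \cite{KL,CCP}, and must in addition control what repeated visits reveal. For \eqref{eq:main2} this uses Poisson sampling and moment matching, as in Wu and Yang \cite{WY}.

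In summary, the bound of \cite{Shen} improves to the optimal $O(m\sqrt T)$ with no smoothness, no curvature and no concavity of revenue, uniformly over type distributions. This rate is attainable exactly as long as $n=O(\sqrt T)$. Curvature moves that threshold to $T^{3/4}$, up to logarithms.

\section{Which Properties Of The Utilities Matter}

Type $i$ values a bundle $(k_1,\dots,k_m)$ at $\sum_jv_{ij}(k_j)$, where each $v_{ij}$ is continuous and concave. Product $j$ costs the seller $c_j$ per unit. As in \cite{Shen}, its price is $c_j+x$ with a markup $x\in[0,1]$, and purchases are bounded. We assume that a bound is known and take it as the unit of quantity. The demand $D_{ij}(x)$ is the largest maximizer of $v_{ij}(k)-(c_j+x)k$ over $k\in[0,1]$.

Drop the indices, and suppose that $v$ is $\sigma$-strongly concave, meaning that $v(k)+\sigma k^2/2$ is concave. The case $\sigma=0$ is plain concavity. Adding the optimality inequalities at two markups $x$ and $x'$ gives
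\[
(x'-x)\big(D(x)-D(x'))\ge\sigma\big(D(x)-D(x')\big)^2 .
\]
Conversely, let $\sigma>0$ and let $D:[0,1]\to[0,1]$ be strictly decreasing and $1/\sigma$-Lipschitz. Extend it to $\mathbb R$ with slope $-1/\sigma$. Then $v'(k)=c+D^{-1}(k)$ defines a $\sigma$-strongly concave utility with demand $D$. We record these facts.

\begin{proposition}\label{prop:demand}
Every demand curve is nonincreasing, and it is $1/\sigma$-Lipschitz if the utility is $\sigma$-strongly concave. Every strictly decreasing $1/\sigma$-Lipschitz map $[0,1]\to[0,1]$ is the demand of such a utility. The linear utility $(c+\theta)k$ has demand $\one\{x\le\theta\}$.
\end{proposition}

Multiplying all demands by a constant multiplies regret by the same constant. In the strongly concave case we may therefore work with $1$-Lipschitz demands, at the price of factors depending only on $\sigma$.

Concavity of revenue will not be used. We note that for a smooth utility the chain rule gives $(xD)''=\big(2-xv'''/(v'')^2\big)/v''$. The exact criterion for it is thus $xv'''\le2(v'')^2$, which differs from the condition $v'''\le2$ of \cite{Shen}. The example in Section \ref{sec:two} satisfies both.

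\section{Regret And Estimation Errors}

The types $I_1,I_2,\dots$ are independent with law $w=(w_1,\dots,w_n)$, where zero weights are allowed. A policy knows $m,n,T$ (and $\sigma$, when relevant) and may randomize. In round $t$ it chooses markups $x_{tj}$, and then observes $I_t$ and the quantities $D_{I_tj}(x_{tj})$.

\begin{definition}
Put $r_j(x)=x\sum_iw_iD_{ij}(x)$. The regret of a policy $\pi$ is
\[
R_T(\pi)=\sum_{j=1}^m\E\sum_{t=1}^T\Big(\sup_{x\in[0,1]}r_j(x)-r_j(x_{tj})\Big).
\]
We set $\RR(m,n,T)=\inf_\pi\sup R_T(\pi)$, with the supremum over all $w$ and all concave utilities. Restricting it to $\sigma$-strongly concave utilities defines $\RR_\sigma(m,n,T)$.
\end{definition}

Throughout, $n\ge2$, $T\ge3$ and
\[
\Lambda=\log(e+n^2/T).
\]
The letter $C$ and the signs $\lesssim,\asymp$ refer to universal constants. Regret is a sum over products, so for upper bounds we run one copy of a policy per product and assume $m=1$. We write
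\[
D=\sum_iw_iD_i,\qquad r(x)=xD(x),\qquad r^*=\sup r,\qquad\Delta=r^*-r.
\]
Monotonicity gives, for $x\le z$,
\begin{equation}\label{eq:onesided}
r(x)-\big(D(x)-D(z)\big)\le r(z)\le r(x)+(z-x).
\end{equation}

There are two sources of error. The first is the unknown distribution of types. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Massart}: the empirical distribution function of $M$ independent samples deviates somewhere from the true one by more than $u$ with probability at most $2e^{-2Mu^2}$.

\begin{lemma}\label{lem:dkw}
For a fixed finite set $A\subset[0,1]$, let $\zeta=\max_{x\in A}|M^{-1}\sum_{t\le M}D_{I_t}(x)-D(x)|$. Then $\E e^{\sqrt M\zeta}\le C$.
\end{lemma}

\begin{proof}
By monotonicity there are i.i.d.\ pairs $(I_t,V_t)$ with $\PP(V_t\ge x\mid I_t)=D_{I_t}(x)$ for $x\in A$. The average in the statement is the conditional expectation, given the types, of the empirical survival function of the $V_t$. Apply Jensen's inequality and DKW.
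\end{proof}

The second source is that a purchase shows only one point of a demand curve. Our estimates of the other points have small variance on average over prices, but perhaps not at the best price. The following one-sided form of Catoni's truncation \cite{Catoni} protects that price.

\begin{lemma}\label{lem:soft}
Let $Z=(Z_s)$ be a finite family of independent, bounded, nonnegative random variables, and let $\eta>0$. Put $\mu=\sum_s\E Z_s$, $V=\sum_s\E Z_s^2$ and $S_\eta(Z)=\eta\sum_s\log(1+Z_s/\eta)$. Then
\[
\E e^{(S_\eta(Z)-\mu)_+/\eta}\le2,\qquad\E|S_\eta(Z)-\mu|\le2\eta+V/\eta .
\]
\end{lemma}

\begin{proof}
Write $S=S_\eta(Z)$. We have $\E e^{S/\eta}=\prod_s(1+\E Z_s/\eta)\le e^{\mu/\eta}$. This gives the first claim and also $\E(S-\mu)_+\le\eta$. From $\log(1+z)\ge z-z^2$ we get $\E(\mu-S)\le V/\eta$. Finally $|S-\mu|=(\mu-S)+2(S-\mu)_+$.
\end{proof}

We now specify what one period of learning must achieve. A \emph{list} is a sequence $A=(x_1\le\dots\le x_K)$ of markups, with repetitions allowed. We write $\av_A$ and $\max_A$ for the average and the maximum over its entries.

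\begin{definition}\label{def:learner}
Let $\eps=2^{-\ell}$, and let $\langle\cdot\rangle_A$ be either $\av_A$ or $\max_A$. A \emph{learner at level $\ell$} receives a list $A$ of $2^\ell$ points of $\eps\mathbb Z\cap[0,1)$ and sells for a fixed number $\tau_\ell$ of rounds. It returns scores $U(a)$ for the entries and one entry $y$, such that
\begin{itemize}
\item[(L1)] $\E\big(r(x_a)-U(a)-4u\eps\big)_+\le C\eps e^{-u}+T^{-2}$ for every $a$ and every $u\ge0$;
\item[(L2)] $\E\langle|U-r|\rangle_A\le C\eps$;
\item[(L3)] $\E\,r(y)\ge\max_Ar-C\eps$;
\item[(L4)] in each round, the markup posted has expected gap $\Delta$ at most $\langle\Delta\rangle_A+C\eps$.
\end{itemize}
We call it a \emph{mean learner} or a \emph{max learner} according to the choice of $\langle\cdot\rangle$.
\end{definition}

At level $0$ the list is $(0)$, and returning $U=0$, $y=0$ at once suffices.

\section{One-Time Learning Algorithms}

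In this section $n\le T$.

\subsection{Concave Utilities}

Let $L_h=\sum_{k\le h}1/k$. Let $H$ be the largest integer $h\ge2$ with
\begin{equation}\label{eq:H}
h^6\le n/\sqrt T\qquad\text{and}\qquad L_h^4\le T/n,
\end{equation}
and let $H=1$ if there is none. Put $L=L_H$, so that $1\le L\le H$. Let $F=2^f$ be the least power of two with
\begin{equation}\label{eq:F}
F\ge\min\{\sqrt T,(T^2L/n)^{1/3}\}.
\end{equation}

Fix $1\le\ell<f$. The learner halves its list in stages $j=0,\dots,\ell-1$. Stage $j$ has parameters
\[
K=2^{\ell-j},\qquad\eta=2^{-\ell-j/8},\qquad\kappa=\min\{1,\sqrt{K/n}\}.
\]
It is a \emph{pair stage} if $H\ge2$ and $K\ge F/L^2$, and then $N=\lceil\sqrt{nK/L}/\eta\rceil$. Otherwise it is a \emph{direct stage}, and $N=\lceil\sqrt{nK}/\eta\rceil$. All pair stages come before all direct stages. Let $M$ be the least integer such that $M\ge4^\ell$ and $\kappa M\eta\ge(j+3)K$ in every direct stage.

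\begin{algorithm}[H]
\caption{One-Time Learning For Concave Utilities}\label{alg:one}
\begin{algorithmic}[1]
\State Input: a list $A^{(0)}=A$ of length $2^\ell$.
\State Post uniformly random entries of $A$ for $M$ rounds. Let $\widetilde w$ be the empirical distribution of these $M$ types.
\For{$j=0,\dots,\ell-1$}
\State Write $A^{(j)}=(x_1\le\dots\le x_K)$. For two batches of $N$ rounds each, post $x_{a_t}$ with $a_t$ independent and uniform on $\{1,\dots,K\}$.
\State Compute $\widehat D$ by \eqref{eq:direct} in a direct stage and by \eqref{eq:pair} in a pair stage.
\State Let $A^{(j+1)}$ consist of the $K/2$ entries with the largest $U_j(a)=x_a\widehat D(a)$.
\EndFor
\State Return $U=U_0$ and the single entry $y$ of $A^{(\ell)}$.
\end{algorithmic}
\end{algorithm}

It remains to define the two estimators. Within a stage we write $D_i(a)$ for $D_i(x_a)$, and we set $D_i(a)=1$ for $a\le0$. Let $\overline D_i(a)=D_i(b)$, where $b$ is the largest index at most $a$ at which type $i$ was seen in the first batch, or $b=0$ if there is none. The seller knows $\overline D_i$. Define the nonnegative quantities
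\[
g_i(a)=\overline D_i(a)-D_i(a),\qquad\gamma(a)=\sum_iw_ig_i(a),\qquad d_i(a,k)=D_i(a-k)-D_i(a).
\]
Below, $t$ ranges over the second batch, and the families $Z$ and $Y$ depend on $a$. The direct estimator is
\begin{equation}\label{eq:direct}
\widehat D(a)=\sum_i\widetilde w_i\overline D_i(a)-(1-\kappa)S_\eta(Z),\qquad Z_t=\frac KN\one\{a_t=a\}\,g_{I_t}(a).
\end{equation}

For the pair estimator, call $a$ \emph{far} for type $i$ if $a>H$ and the first batch did not show type $i$ at any of the indices $a-H+1,\dots,a$. Otherwise call $a$ \emph{near}. If $a$ is near, then $g_i(a)\le d_i(a,H)$. If $a$ is far, then $\overline D_i$ is constant on $a-H,\dots,a$, so
\begin{equation}\label{eq:split}
g_i(a)=g_i(a-k)+d_i(a,k)\qquad(1\le k\le H).
\end{equation}
Let $c_i(b)$ count the rounds of the second batch with type $i$ and index $b$, and let $N_i=\sum_bc_i(b)$. We average \eqref{eq:split} with one of the probability vectors
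\[
\alpha_k=\frac{\one\{1\le k\le H\}}{Lk},\qquad\alpha'_k=\frac{\one\{1\le k\le\lceil L\rceil\}}{\lceil L\rceil},
\]
both taken to be zero for $k\le0$. Let $\alpha^{i}=\alpha$ if $N_i\ge2$, and $\alpha^i=\alpha'$ otherwise. With $i=I_t$, put
\[
Z_t=\frac KNg_i(a_t)\cdot\begin{cases}\one\{a_t=a\}&\text{if $a$ is near for $i$},\\ \alpha^i_{a-a_t}&\text{if $a$ is far for $i$}.\end{cases}
\]
If $a$ is far for $i$ and $N_i\ge2$, put
\[
Y_i=\frac{K^2}{N(N_i-1)}\sum_{k=1}^H\alpha_k\,c_i(a)\,c_i(a-k)\,d_i(a,k),
\]
and otherwise put $Y_i=0$. The pair estimator is
\begin{equation}\label{eq:pair}
\widehat D(a)=\frac1N\sum_t\overline D_{I_t}(a)-S_\eta(Z)-S_\eta(Y).
\end{equation}
Every nonzero term involves only observed purchases, and both estimators take polynomial time to compute.

\begin{theorem}\label{thm:one}
Algorithm \ref{alg:one} is a mean learner with $\tau_\ell\lesssim4^\ell+\sqrt{n/L}\,F^{1/4}2^{5\ell/4}$.
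\end{theorem}

\begin{proof}
Let $\widetilde D=\sum_i\widetilde w_iD_i$. The \emph{target} $D^\circ$ of a stage is $D$ for a pair stage and $\widetilde D$ for a direct stage. We claim that in each stage, for every index $a^\circ$ determined before the stage begins,
\begin{equation}\label{eq:stage}
\E\exp\Big(\frac{(D^\circ(a^\circ)-\widehat D(a^\circ))_+}{3\eta}\Big)\le C,\qquad\E\av|\widehat D-D^\circ|\le C\eta .
\end{equation}
Here $\av$ is the average over the current list. Steps 1--3 prove the claim.

\emph{Step 1: the remainder is small on average.} Telescoping gives $\sum_{a=1}^Kd_i(a,k)\le k$. Also $g_i(a)$ is the sum of $d_i(b,1)$ over those $1\le b\le a$ for which the first batch did not show type $i$ at any of $b,\dots,a$. That event has probability at most $e^{-Nw_i(a-b+1)/K}$. Summing over $a\ge b$ and then over $b$ gives $\sum_a\E g_i(a)\le K/(Nw_i)$ whenever $w_i>0$. Hence, whatever the current list is,
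\begin{equation}\label{eq:gamma}
\E\av\gamma\le n/N .
\end{equation}

\emph{Step 2: direct stages.} Put $\widetilde\gamma=\sum_i\widetilde w_ig_i$. The current list may depend on $\widetilde w$, so we compare $\widetilde\gamma$ with $\gamma$ for all lists at once. The pairs $(a_t,I_t)$ of the first batch are independent of $\widetilde w$. They define functions $g_i,\gamma,\widetilde\gamma$ for each of the $\binom{2^\ell}{K}\le(e2^j)^K$ sublists of $A$ of length $K$. Let $W$ be the maximum of
\[
\big(|\widetilde\gamma(a)-\gamma(a)|-\kappa\gamma(a)\big)_+
\]
over all these sublists and all $a$. For a fixed sublist and given those pairs, $\widetilde\gamma(a)$ is an average of $M$ independent variables in $[0,1]$ with mean $\gamma(a)$. Therefore
\[
\E e^{\pm\kappa M(\widetilde\gamma(a)-\gamma(a))}\le e^{M\gamma(a)(e^{\pm\kappa}-1\mp\kappa)}\le e^{\kappa^2M\gamma(a)} .
\]
It follows that $\E e^{\kappa MW}\le1+2K(e2^j)^K\le e^{(j+3)K}$. By the choice of $M$ and Jensen's inequality, $\E e^{W/\eta}\le e$.

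On the actual list,
\[
\widehat D-\widetilde D=\big[\widetilde\gamma-(1-\kappa)\gamma\big]+(1-\kappa)\big(\gamma-S_\eta(Z)\big),
\]
and the bracket lies between $-W$ and $W+2\kappa\gamma$. Given everything before the second batch, Lemma \ref{lem:soft} applies with $\mu=\gamma(a)$ and $V\le K\gamma(a)/N$. Since $\widetilde D-\widehat D\le W+(S_\eta(Z)-\gamma)_+$, H\"older's inequality gives the first part of \eqref{eq:stage}. By \eqref{eq:gamma} and $N\ge\sqrt{nK}/\eta$,
\[
\E\av|\widehat D-\widetilde D|\le\E W+\frac{2\kappa n}N+2\eta+\frac{nK}{N^2\eta}\le C\eta .
\]

\emph{Step 3: pair stages.} We first check that
\begin{equation}\label{eq:conditions}
N\eta^2\ge H,\qquad K^3\ge nL^3 .
\end{equation}
We have $K\ge F/L^2$ and $2^\ell\le F/2$, so $2^j\le L^2$ and $\eta^2\ge4F^{-2}L^{-1/2}$. Since $F\le2\sqrt T$, \eqref{eq:H} gives $nK\eta^2\ge H^6L^{-5/2}\ge H^2L$, which yields the first inequality. Next, $\sqrt T\ge n/\sqrt T\ge L^6$, so $F^3/n\ge\min\{\sqrt T\,(T/n),L(T/n)^2\}\ge L^9$. This yields the second.

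Condition on everything before the second batch and on the types in that batch. The $Z_t$ are then independent, and so are the $Y_i$, which depend on disjoint sets of rounds. Let $\mu_Z,V_Z$ and $\mu_Y,V_Y$ be the conditional quantities of Lemma \ref{lem:soft}. For distinct indices $a,b$, the product $c_i(a)c_i(b)$ has conditional mean $N_i(N_i-1)/K^2$. So \eqref{eq:split} gives
\[
\frac1N\sum_tg_{I_t}(a)=\mu_Z+\mu_Y+\delta(a),\qquad\delta(a)=\frac1N\sum_{\substack{i:\,N_i=1\\a\text{ far for }i}}\sum_k\alpha'_kd_i(a,k)\ge0 .
\]
Consequently
\begin{equation}\label{eq:decomp}
\widehat D-D=\Big(\frac1N\sum_tD_{I_t}-D\Big)+\big(\mu_Z-S_\eta(Z)\big)+\big(\mu_Y-S_\eta(Y)\big)+\delta .
\end{equation}
As $N\eta^2\ge1$ and $\delta\ge0$, the first part of \eqref{eq:stage} follows from Lemmas \ref{lem:dkw} and \ref{lem:soft} and H\"older's inequality. For the second part we bound $\delta$, $V_Z$ and $V_Y$ on average.

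By \eqref{eq:conditions} and the choice of $N$,
\[
\av\delta\le\frac{2nL}{NK}\le2\eta\sqrt{nL^3/K^3}\le2\eta .
\]
Using $g_i^2\le g_i$, we have
\[
V_Z\le\frac K{N^2}\sum_t\Big(d_{I_t}(a,H)+\sum_{k<a}\big(\alpha_k^2+(\alpha_k')^2\big)g_{I_t}(a-k)\Big).
\]
The squared weights sum to at most $3/L$. So by \eqref{eq:gamma} and \eqref{eq:conditions},
\[
\E\av V_Z\le\frac HN+\frac{3nK}{N^2L}\le4\eta^2 .
\]

The counts $c_i(\cdot)$ are conditionally multinomial. Their mixed factorial moments, and hence their mixed moments, are at most those of independent Poisson variables with mean $\theta=N_i/K$. For $u_1,\dots,u_H\ge0$, the conditional second moment of $c_i(a)\sum_ku_kc_i(a-k)$ is thus at most
\[
(\theta+\theta^2)\Big(\theta\sum_ku_k^2+\theta^2\Big(\sum_ku_k\Big)^2\Big)\le\theta^2(1+H\theta)^2\sum_ku_k^2 .
\]
Taking $u_k=\alpha_kd_i(a,k)$ gives
\[
V_Y\le\frac{4K^2}{N^2}\sum_i\one\{a\text{ far for }i\}\Big(1+\frac{HN_i}K\Big)^2\sum_k\alpha_k^2d_i(a,k).
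\]
We may assume $H<K$, since otherwise no index is far. Put $z=Nw_iH/K$. The event that $a$ is far for $i$ has probability at most $e^{-z}$ and is independent of $N_i$. Moreover $\E(1+HN_i/K)^2\le1+3z+z^2\le3e^z$. Since $\sum_kk\alpha_k^2=1/L$, we obtain
\[
\E\av V_Y\le\frac{12nK}{N^2L}\le12\eta^2 .
\]
Lemmas \ref{lem:dkw} and \ref{lem:soft}, applied to \eqref{eq:decomp}, complete the proof of \eqref{eq:stage}.

\emph{Step 4: halving.} In stage $j$, put $\rho(x)=xD^\circ(x)$ and $e_j=\av|U_j-\rho|$, and let $a^\circ$ maximize $\rho$ on $A^{(j)}$. The average of $|U_j-\rho|$ on the retained half is at most $2e_j$. The average of $U_j$ on that half is at least its average on $A^{(j)}$, and is at least $U_j(a^\circ)$ if $a^\circ$ is discarded. Hence
\begin{align*}
\av_{A^{(j+1)}}\rho&\ge\av_{A^{(j)}}\rho-3e_j,\\
\max\nolimits_{A^{(j+1)}}\rho&\ge\max\nolimits_{A^{(j)}}\rho-2e_j-\big(\rho(x_{a^\circ})-U_j(a^\circ)\big)_+ .
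\end{align*}
By \eqref{eq:stage}, each expected loss is at most $C\eps2^{-j/8}$, and these bounds sum to $C\eps$. Passing from the target $D$ to $\widetilde D$ and back costs at most $2\zeta$, where $\zeta=\max_A|\widetilde D-D|$. Lemma \ref{lem:dkw} gives $\E e^{\zeta/\eps}\le C$. This proves (L3) and (L4).

Property (L2) follows from \eqref{eq:stage} in stage $0$ and the bound on $\zeta$. So does (L1), after splitting $4u\eps=3u\eps+u\eps$ and using $(X-u)_+\le e^{X-u}$.

\emph{Step 5: length.} In a direct stage $L^{1/2}\le(F/K)^{1/4}$. So in every stage
\[
N\le\frac{2\sqrt{nK/L}\,(F/K)^{1/4}}{\eta}=2\sqrt{n/L}\,F^{1/4}2^{5\ell/4}2^{-j/8}.
\]
In a direct stage also $K/(\kappa\eta)\le4^\ell2^{-7j/8}+N$. Both $M$ and the sum of the batch lengths therefore obey the stated bound.
\end{proof}

\subsection{Strongly Concave Utilities}

Now let every $D_i$ be $1$-Lipschitz, and let $2^\ell\le\sqrt T$. Each type will be estimated at a resolution suited to its frequency.

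For $x\in A$ and $0\le s\le\ell$, let $\pi_sx$ be the smallest point of $A$ in the half-open dyadic interval of length $2^{-s}$ that contains $x$. Thus $\pi_\ell x=x$. We use the convention $D_i(\pi_{-1}x)=0$. Let $\nu$ be the law obtained by choosing $s\in\{0,\dots,\ell\}$ uniformly and then a uniform point of the set $\pi_sA$. Every point of $\pi_sA$ has mass at least $2^{-s}/(\ell+1)$. Put
\[
N=\lceil4^\ell+2^\ell n^{2/3}\log^2T\rceil,\qquad b=\lceil\tfrac13\log_2n\rceil .
\]

\begin{algorithm}[H]
\caption{One-Time Learning For Strongly Concave Utilities}\label{alg:strong}
\begin{algorithmic}[1]
\State For two batches of $N$ rounds each, post independent markups $z_t\sim\nu$.
\State Let $s_i$ be the largest $s\le\ell$ such that the first batch showed type $i$ at every point of $\pi_sA$, or $-1$ if there is none. Put $s_i'=\min\{\ell,s_i+b\}$.
\State For $x\in A$ and each round $t$ of the second batch, with $i=I_t$, compute
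\[
X_t(x)=D_i(\pi_{s_i}x)+\frac{\one\{z_t=\pi_{s_i'}x\}}{\nu(z_t)}\big(D_i(z_t)-D_i(\pi_{s_i}x)\big).
\]
\State Let $\widehat D(x)$ be $N^{-1}\sum_tX_t(x)$, clipped to $[0,1]$. Return $U(a)=x_a\widehat D(x_a)$ and an entry $y$ with the largest score.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strongone}
Algorithm \ref{alg:strong} is a max learner with $\tau_\ell\lesssim4^\ell+2^\ell n^{2/3}\log^2T$.
\end{theorem}

\begin{proof}
If $Nw_i2^{-s}\ge6(\ell+1)\log T$, then type $i$ misses some point of $\pi_sA$ in the first batch with probability at most $2^sT^{-6}$. With probability at least $1-T^{-2}/2$, this happens for no such pair $(i,s)$. Put $\omega_i=2^{-s_i}\one\{s_i<\ell\}$. Considering $s=s_i+1$ shows that, on this event,
\[
\sum_iw_i\omega_i\lesssim\frac{n\log^2T}N .
\]

Fix such a first batch and a point $x\in A$. The variables $G_t=X_t(x)-D_{I_t}(x)$ are i.i.d. Given $I_t=i$, we have $G_t=0$ if $s_i=\ell$. Otherwise $D_i(\pi_{s_i}x)$ is within $\omega_i$ of both $D_i(x)$ and $D_i(\pi_{s_i'}x)$, and $1/\nu(\pi_{s_i'}x)\le(\ell+1)2^b/\omega_i$. The conditional mean of $G_t$ is $D_i(\pi_{s_i'}x)-D_i(x)$. Hence
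\[
|\E[G_t\mid I_t=i]|\le2^{-b}\omega_i,\qquad\E[G_t^2\mid I_t=i]\lesssim2^b\omega_i\log T,\qquad|G_t|\lesssim2^b\log T.
\]
By Bernstein's inequality and a union bound over $x$, with overall probability at least $1-T^{-2}$,
\[
\max_{x\in A}\Big|\frac1N\sum_tG_t\Big|\lesssim\frac{\log^2T}N\big(2^{-b}n+\sqrt{2^bn}+2^b\big)\lesssim\frac{n^{2/3}\log^2T}N\le\eps .
\]
On this event $\max_A|U-r|\le C\eps+\zeta$, where $\zeta$ is the error of Lemma \ref{lem:dkw} for the second batch and satisfies $\E e^{\zeta/\eps}\le C$. Off the event $|U-r|\le1$. This gives (L1)--(L3). Property (L4) holds because only entries of $A$ are posted.
\end{proof}

\section{Dynamical Learning Over Finer Grids}

The full policy repeats one-time learning on finer and finer grids. Its tolerance is wider in early periods, where losing the best price would be more expensive.

\begin{algorithm}[H]
\caption{Dynamical Learning}\label{alg:dyn}
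\begin{algorithmic}[1]
\State Input: $F=2^f\le2\sqrt T$ and a learner for each level $\ell<f$. Set $A_0=(0)$. Stop whenever $T$ rounds have been played.
\For{$\ell=0,\dots,f-1$, with $\eps=2^{-\ell}$ and $u=f-\ell$}
\State Run the learner on $A_\ell$ to obtain $U$ and $y$.
\State Post $y$ for $4^\ell$ rounds, and let $\widehat r$ be the average revenue.
\State Let $G$ be the set of distinct values $x_a$ with $U(a)\ge\widehat r-(5u+1)\eps$.
\State Form $A_{\ell+1}$ from the points $x$ and $x+\eps/2$ for $x\in G$, adding copies of $y$ until its length is $2^{\ell+1}$.
\EndFor
\State Post uniformly random entries of $A_f$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $n\le T$, Algorithm \ref{alg:dyn} with the learners of Section 4 gives
\begin{align*}
\RR(m,n,T)&\lesssim m\bigg(\sqrt T+\Big(\frac{nT}{\min\{\Lambda,(T/n)^{1/4}\}}\Big)^{1/3}\bigg),\\
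\RR_\sigma(m,n,T)&\lesssim_\sigma m\big(\sqrt T+n^{2/3}\log^4T\big).
\end{align*}
\end{theorem}

\begin{proof}
We claim that with mean learners, or with max learners and $1$-Lipschitz demands, the regret for one product satisfies
\begin{equation}\label{eq:outer}
R_T\lesssim\frac TF+F+\sum_{\ell<f}(f-\ell)2^{-\ell}\tau_\ell .
\end{equation}

Suppose the claim holds. For concave utilities, take $F$ from \eqref{eq:F}. Theorem \ref{thm:one} gives
\[
R_T\lesssim T/F+F+\sqrt{nF/L}\lesssim\sqrt T+(nT/L)^{1/3}.
\]
The integer $H+1$ violates one of the conditions \eqref{eq:H}. If it violates the first, then $L\ge\log(H+1)\ge\frac1{12}\log(n^2/T)$, and with $L\ge1$ this gives $L\gtrsim\Lambda$. If it violates the second, then $2L\ge L_{H+1}>(T/n)^{1/4}$. This proves the first bound. For the second, take $\sqrt T\le F<2\sqrt T$ and use Theorem \ref{thm:strongone}.

We turn to \eqref{eq:outer}. Gaps are nonnegative, so we may let all $f$ periods finish even if they run past round $T$. Let
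\[
\psi_\ell=\sup\{r(z):z\in[x,x+2^{-\ell}],\ x\in A_\ell\},
\]
so that $\psi_0=r^*$. Given $A_\ell$, fix an entry $a$ whose interval gives this supremum. By \eqref{eq:onesided}, $\psi_\ell\le r(x_a)+\eps$. If $a$ passes the test defining $G$, then $\psi_{\ell+1}\ge\psi_\ell$. If it fails, then $|G|<2^\ell$, so $y\in A_{\ell+1}$ and
\[
\psi_\ell-\psi_{\ell+1}\le r(x_a)+\eps-r(y)\le\big(r(x_a)-U(a)-4u\eps\big)_++\big(\widehat r-r(y)-u\eps\big)_+ .
\]
Hoeffding's lemma gives $\E e^{(\widehat r-r(y))/\eps}\le e^{1/8}$. Together with (L1), this yields
\[
\E(\psi_\ell-\psi_{\ell+1})\le C\eps e^{-u}+T^{-2}=\frac CF\Big(\frac2e\Big)^{f-\ell}+T^{-2}.
\]
Summing, $r^*-\E\psi_\ell\lesssim1/F$ for every $\ell$. By (L3), the entry $y$ of period $\ell$ therefore has $\E\Delta(y)\lesssim\eps$.

Any entry $a$ that passes the test satisfies
\[
\Delta(x_a)\le\Delta(y)+|\widehat r-r(y)|+|U(a)-r(x_a)|+(5u+1)\eps .
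\]
By \eqref{eq:onesided}, moving from $x$ to $x+\eps/2$ increases the gap by at most $D(x)-D(x+\eps/2)$. These increases sum to at most $1$ over $x\in G$, so they add at most $\eps/2$ to the average over $A_{\ell+1}$. With $1$-Lipschitz demands each of them is at most $\eps/2$. In either case (L2) gives $\E\langle\Delta\rangle_{A_{\ell+1}}\lesssim u\eps$. Hence
\[
\E\langle\Delta\rangle_{A_\ell}\lesssim(f-\ell+1)2^{-\ell}\qquad(0\le\ell\le f).
\]
By (L4), period $\ell$ costs at most $C(f-\ell)2^{-\ell}(\tau_\ell+4^\ell)$. The remaining rounds cost at most $CT/F$. Adding these proves \eqref{eq:outer}.
\end{proof}

For $n>T$ we use a known bound that ignores the types. Stochastic bandits with $K$ arms and rewards in $[0,1]$ admit regret $C\sqrt{KT}$ \cite{AB}. Apply this, as in \cite{KL}, to $K=\lceil T^{1/3}\rceil$ equally spaced markups. By \eqref{eq:onesided},
\begin{equation}\label{eq:moss}
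\RR(m,n,T)\lesssim mT^{2/3}\qquad\text{for every }n.
\end{equation}

\section{Lower Bounds For All Policies}

We give three examples, one for each source of regret. The last two use the inequality
\begin{equation}\label{eq:log}
-\log z\le1-z+(z-1)^2\qquad(z\ge1/2).
\end{equation}

\subsection{Two Smooth Types}\label{sec:two}

Let $g(x)=1-(1-2x)_+^3$. For every product, give two types the demands $D_\pm(x)=g(x)/x\pm1/2$. Here $g(x)/x$ equals $6-12x+8x^2$ on $[0,1/2]$ and $1/x$ on $[1/2,1]$. These demands are $C^2$, with values in $[1/2,13/2]$ and slopes in $[-12,-1]$. At every quantity that can be bought, the corresponding utilities satisfy
\[
v''=1/D_\pm'\le-1/12,\qquad v'''=D_\pm''/|D_\pm'|^3\le2 .
\]
The revenues $g(x)\pm x/2$ are concave. So this market meets the conditions of \cite{Shen}. Dividing quantities by $12$ puts it in our normalization, with $1$-Lipschitz demands.

Let the first type have weight $1/2+\delta$ or $1/2-\delta$, where $\delta=1/(8\sqrt T)$. The two revenue functions are $g(x)\pm\delta x$. Their maxima sum to at least $2+\delta/2$, while their values at any single point sum to at most $2$. The two laws of the type sequence have relative entropy at most $16T\delta^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$, and the same then holds for the laws of each posted markup. The two regrets thus sum to at least $mT\delta/4$.

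\begin{theorem}\label{thm:low1}
We have $\RR(m,n,T)\gtrsim m\sqrt T$ and $\RR_\sigma(m,n,T)\gtrsim_\sigma m\sqrt T$. This holds already for two known utilities with concave revenue.
\end{theorem}

\subsection{Many Linear Types}

Here the weights are known and the utilities are not. The seller learns most when it sees one type at two nearby prices. We show that it cannot arrange this often, because it does not know who comes next.

\begin{theorem}\label{thm:low2}
For all $n\ge2$, $\RR(m,n,T)\gtrsim m\min\{(nT/\Lambda)^{1/3},T^{2/3}\}$.
\end{theorem}

\begin{proof}
Put $z=n^2/T$. Since $(nT)^{1/3}=z^{1/6}\sqrt T$, Theorem \ref{thm:low1} lets us assume that $z$ exceeds a large universal constant. We fix the weights and construct a prior on the utilities for one product. Drawing the $m$ products independently from this prior multiplies the bound by $m$, because a one-product policy can draw the other products itself and simulate their sales from the observed types.

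\emph{Step 1: parameters.} Let $K_0=32\max\{(T^2\Lambda/n)^{1/3},T^{1/3}\}$. Let $K$ and $B$ be the least powers of two with $K\ge K_0$ and $B\ge\max\{4,256T/K_0^2\}$. Then $B$ divides $K$, and $B\le\max\{4,z^{1/3}\}$. Also
\[
\frac{BK}n\lesssim\frac{K_0}n+\frac T{K_0n}\lesssim(\Lambda/z^2)^{1/3}+z^{-1/3}.
\]
Put $q=\lfloor(n-1)/K\rfloor$. For large $z$ we thus have
\begin{equation}\label{eq:params}
q\ge200B,\qquad qK\ge n/2,\qquad\log_2B\le\Lambda .
\end{equation}

\emph{Step 2: markets.} Let $x_l=K/(2K-l)$ for $0\le l\le K$. One type has weight $1/2$ and always buys one unit. There are $qK$ further types of weight $\omega=1/(2qK)$. Such a type $i$ has demand $\one\{x\le x_{V_i}\}$, with $V_i\in\{0,\dots,K-1\}$. Rounding a markup up to the grid changes no purchase, so we may assume that the policy posts only grid points. With $X_l=\#\{i:V_i\ge l\}-q(K-l)$, we have
\[
r(x_l)=\tfrac12+\omega x_lX_l .
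\]

Split $\{0,\dots,K-1\}$ into consecutive blocks of length $B$. Assign $qB$ types to each block, and let their values lie in that block. Then $X_K=0$, and each other $X_l$ depends only on the block containing $l$. Call a block \emph{regular} if $|X_l|\le q/10$ throughout it. If its values are independent and uniform, then by DKW it is regular with probability at least $1-2e^{-q/(50B)}\ge0.96$.

Call an index $j<K$ \emph{central} if its remainder modulo $B$ lies in $[B/4,3B/4)$. There are $K/2$ central indices. For central $j$, consider three priors, all with independent blocks.
\begin{itemize}
\item Under $P_0$, each block has independent uniform values, conditioned to be regular.
\item $P_j'$ is the same, except that the block of $j$ is not conditioned.
\item $P_j$ is obtained from $P'_j$ by moving mass $1/(2B)$ from $j-1$ to $j$ in the law of each value in that block.
\end{itemize}
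The total variation distance between $P_0$ and $P_j'$ is at most $0.04$. Under $P_j$, DKW shows that with probability at least $0.96$ we have $|X_l-\frac q2\one\{l=j\}|\le q/10$ for all $l$. Since $1/2\le x_l\le1$, on this event
\begin{equation}\label{eq:gap}
r(x_j)-r(x_l)\ge\frac{\omega q}{10}=\frac1{20K}\qquad(l\ne j).
\end{equation}

\emph{Step 3: crowded indices.} Let $\Gamma=8T/K$. Say that $j$ is \emph{crowded} once, for some integer $k\ge0$, more than $(2k+1)\Gamma$ rounds have used indices in $[j-k,j+k]$. A minimal cover of the crowded indices by such intervals covers each integer at most twice. So at most $2T/\Gamma=K/4$ indices ever become crowded. On average over central $j$, the $P_0$-probability that $j$ never becomes crowded is therefore at least $1/2$.

\emph{Step 4: information.} Fix a central $j$, and stop the interaction just before any round that would make $j$ crowded. The stopped record, including the policy's random seed, determines whether $j$ ever becomes crowded. For each type $i$ of the block of $j$, it also determines the interval $J_i$ of values in the block that agree with the purchases of that type.

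The likelihood ratio of this record under $P_j$ and $P_j'$ is $\prod_i\varrho_i$, where $\varrho_i$ is the ratio of the two prior masses of $J_i$. We have $\varrho_i=1\pm1/(2|J_i|)$ if $J_i$ contains exactly one of $j-1$ and $j$, and $\varrho_i=1$ otherwise. In the rest of this step, probabilities refer to $P_j'$. Each $\varrho_i$ has mean one, being the likelihood ratio for changing the prior of type $i$ alone. By \eqref{eq:log}, the laws of the stopped record satisfy
\[
\KL(P_j'\|P_j)\le\sum_i\E(\varrho_i-1)^2 .
\]

If $\varrho_i\ne1$, then type $i$ came in one of the at most $\Gamma$ rounds with index $j$. Each index is chosen before the type is drawn, so this has probability at most $\omega\Gamma$. The case $|J_i|\ge B/4$ thus contributes at most $4\omega\Gamma/B^2$ to $\E(\varrho_i-1)^2$.

Suppose instead that $\varrho_i\ne1$, $|J_i|<B/4$ and $|J_i|\le k$. Then $j-k\le V_i<j+k$, which has probability at most $2k/B$. Since $j$ is central, the other end of $J_i$ is not an end of the block. So type $i$ came both in a round with index $j$ and in a round with a different index in $[j-k,j+k]$. There are at most $\Gamma$ rounds of the first kind and $3k\Gamma$ of the second. Condition on all the values, and count pairs of such visits by conditioning at the earlier one. Each of the two orders has expected count at most $(\omega\Gamma)(3k\omega\Gamma)$. Hence
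\[
\PP\big(\varrho_i\ne1,\ |J_i|<B/4,\ |J_i|\le k\big)\le12k^2\omega^2\Gamma^2/B .
\]
When $|J_i|>k/2$ we have $(\varrho_i-1)^2\le k^{-2}$. Sum over $k=1,2,4,\dots,B/4$ and over the $qB$ types. By \eqref{eq:params} and the choice of $K$ and $B$,
\[
\KL(P_j'\|P_j)\le12q\omega^2\Gamma^2\log_2B+\frac{4q\omega\Gamma}B=\frac{192\,T^2\log_2B}{qK^4}+\frac{16T}{K^2B}\le\frac18 .
\]

\emph{Step 5: regret.} By Pinsker's inequality, these two laws are within $1/4$ in total variation. Draw a central $j$ uniformly, and then draw the market from $P_j$. With probability at least $0.5-0.04-0.25-0.04=0.17$, the index $j$ never becomes crowded and \eqref{eq:gap} holds. On this event $x_j$ is posted at most $\Gamma\le T/2$ times. The expected regret is at least $0.17\,T/(40K)$, which has the stated order.
\end{proof}

\subsection{Many Strongly Concave Types}

The previous example relies on jumps in demand. With Lipschitz demand we hide the best price in the types that come only once. The weights are chosen so that returning types carry almost no information about it.

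\begin{theorem}\label{thm:low3}
For $2\le n\le T$, $\RR_\sigma(m,n,T)\gtrsim_\sigma n^{2/3}/\log^{4/3}n$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:low1} we may assume that $n$ is large. It suffices to treat one product, since the others can be given a common known demand.

\emph{Step 1: matching moments.} Let $k_0=\lceil2\log n\rceil+6$ and $\beta=1/(4k_0^2)$. Markov's polynomial inequality gives $|P'(0)|\le2k_0^2\max_{[0,1]}|P|$ when $\deg P\le k_0$. By the Hahn--Banach and Riesz theorems, some signed measure $\mu$ on $[0,1]$ of norm at most one satisfies $\int P\,d\mu=2\beta P'(0)$ for all such $P$. Choose a probability measure $\nu\ge|\mu|$. Let $\lambda\sim\nu$, and let $S$ be a random sign with $\E[S\mid\lambda]=\frac12\,d\mu/d\nu$. Then
\[
|\E[S\mid\lambda]|\le\tfrac12,\qquad\E[S\lambda]=\beta,\qquad\E[S\lambda^l]=0\quad(2\le l\le k_0).
\]
Given $(\lambda,S)$, let $N$ be Poisson with mean $\lambda$. Expanding $e^{-\lambda}\lambda^k/k!$ in powers of $\lambda$ gives
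\begin{equation}\label{eq:match}
\big|\E[S\one\{N=1\}]-\beta\big|+\sum_{k\ge2}\big|\E[S\one\{N=k\}]\big|\le\sum_{l>k_0}\frac{2^l}{l!}\le e^{2e-k_0}\le n^{-2}.
\end{equation}
In particular $s=\E[S\mid N=1]$ satisfies $|s|\le1/2$ and $s^2\PP(N=1)\le2\beta$.

\emph{Step 2: markets.} Let $D_0(x)=(1-x)/4$ on $[0,1/2]$ and $D_0(x)=1/(16x)$ on $[1/2,1]$. Thus $xD_0(x)\le1/16$, with equality on $[1/2,1]$. Let $K=\lceil C_1(n\beta)^{1/3}\rceil$ for a large universal $C_1$, and split $[1/2,1]$ into equal intervals $Q_1,\dots,Q_K$. Let $\chi_l(x)=\frac1{32}\operatorname{dist}(x,\mathbb R\setminus Q_l)$, a tent of height $h=1/(128K)$.

Type $0$ has demand $D_0$ and rate $\lambda_0=2T$. For $1\le i<n$, type $i$ has a rate $\lambda_i\sim\nu$ and demand
\[
D_i=D_0+\xi_i+\sum_{l=1}^KS_{il}\chi_l .
\]
Here the $S_{il}$ are signs, and $\xi_i$ has density $p(\xi)=32\cos^2(16\pi\xi)\one\{|\xi|\le1/32\}$. All these demands are strictly decreasing and $1$-Lipschitz, with values in $[0,1]$, so Proposition \ref{prop:demand} applies. The weights are $w_i=\lambda_i/\Sigma$, where $\Sigma=\sum_{i\ge0}\lambda_i\le3T$.

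Under $P_0$, all these variables are independent and the signs are fair. The prior $P_j$ differs only in that each pair $(\lambda_i,S_{ij})$ has the law of $(\lambda,S)$.

Consider the $K+1$ sums $\sum_{i\ge1}\lambda_i\xi_i$ and $\sum_{i\ge1}\lambda_iS_{il}$. Under $P_j$ they have mean zero, except that the one with $l=j$ has mean $(n-1)\beta$. By Hoeffding's inequality, with probability at least $3/4$ all of them are within $\sqrt n\log n$ of their means. On this event, the midpoint of $Q_j$ earns more than every markup outside $Q_j$ by at least
\begin{equation}\label{eq:gap2}
\frac{h(n-1)\beta/2-4\sqrt n\log n}{\Sigma}\gtrsim\frac{(n\beta)^{2/3}}T .
\end{equation}

\emph{Step 3: information.} Generate the arrivals by independent Poisson processes with rates $\lambda_i$. Given the market, successive types are then i.i.d.\ with law $w$. Let $\mathcal A$ be the record of arrivals during the time interval $[0,1]$, and let $N_i$ count those of type $i$. The law of $\mathcal A$ is the same under all our priors. Stop the interaction at time $1$ if it has not ended. By Chebyshev's inequality for type $0$, this cuts it short with probability at most $2/T$.

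Under $P_j$ and given $\mathcal A$, the signs $S_{ij}$ are independent with means $\E[S\mid N=N_i]$. Let $P_j'$ be the law of the stopped interaction when those with $N_i\ge2$ are replaced by fair signs. By \eqref{eq:match}, this changes its law by at most $1/n$ in total variation.

To compare $P_0$ and $P_j'$, reveal $\mathcal A$ and the demand curves of all types with $N_i\ge2$. These have the same law in both cases. A type with $N_i=1$ yields at most one observation, at some markup $x$. If $x\notin Q_j$, that observation has the same law in both cases. If $x\in Q_j$, its two densities, after subtracting $D_0(x)$, are
\[
\frac{p_++p_-}2\qquad\text{and}\qquad\frac{p_++p_-}2+s\,\frac{p_+-p_-}2,\qquad\text{where }p_\pm=p(\cdot\mp\chi_j(x)).
\]
The second is at least half the first. By \eqref{eq:log}, their relative entropy is at most
\[
\frac{s^2}2\int\frac{(p_+-p_-)^2}{p_++p_-}\le s^2\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim s^2h^2,
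\]
because $\sqrt p$ is Lipschitz with bounded support. Each observation falls in at most one $Q_j$, so the chain rule gives
\[
\frac1K\sum_j\KL(P_0\|P_j')\lesssim\frac{s^2h^2n\,\PP(N=1)}K\lesssim\frac{n\beta}{K^3}.
\]
For large $C_1$, the average total variation distance is therefore at most $1/8$.

\emph{Step 4: regret.} In any run, at most one interval receives more than $T/2$ of the markups. Draw $j$ uniformly and then the market from $P_j$. By Step 3, the probability that $Q_j$ receives more than $T/2$ markups is at most $1/K+1/8+1/n+2/T\le1/4$. So with probability at least $1/2$, the loss \eqref{eq:gap2} is incurred in at least $T/2$ rounds. The expected regret is at least a constant times $(n\beta)^{2/3}\asymp n^{2/3}/\log^{4/3}n$.
\end{proof}

We can now compare the bounds. For $n\le T/\log^4T$ we have $(T/n)^{1/4}\gtrsim\Lambda$, and for $n\ge T\log T$ we have $nT/\Lambda\gtrsim T^2$. In between, $\Lambda\lesssim\log T$. Theorem \ref{thm:upper} and \eqref{eq:moss}, together with Theorems \ref{thm:low1}--\ref{thm:low3}, thus give our main result.

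\begin{theorem}
Let $m\ge1$, $n\ge2$ and $T\ge3$.
\begin{enumerate}
\item The lower bound in \eqref{eq:main1} always holds. The upper bound holds if $n\le T/\log^4T$ or $n\ge T\log T$, and it holds with an extra factor $\log^{1/3}T$ otherwise.
\item For $\sigma>0$ and $n\le T$, both bounds in \eqref{eq:main2} hold. In particular, $\RR_\sigma(m,n,T)\asymp_\sigma m\sqrt T$ for $n\le T^{3/4}/\log^6T$.
\end{enumerate}
\end{theorem}

For $n>T$, monotonicity in $n$ and \eqref{eq:moss} show that $\RR_\sigma$ is $T^{2/3}$ up to logarithms when $m$ is fixed. We have not determined the exact order of $\RR$ inside the window around $n=T$. Nor have we determined the logarithmic factor, or the dependence on $m$, of the term $n^{2/3}$ in \eqref{eq:main2}.

\end{document}
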